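# Sharp Update Thresholds for Safe Pricing with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electric grids and similar networks, a coordinator that is learning how users respond to prices may only post prices that it has approved as safe. Hutchinson, Turan and Alizadeh proved $\tilde{\mathcal O}(T^{2/3})$ regret for this task when each of $n$ users responds with an unknown mixture of $m$ known monotone signatures. We determine how many updates of the approved price set are needed to improve on that rate. We assume known utilities, linear constraints, a positive lower bound on each user's total mixture weight, failure probability $1/T$, and fixed $n$ and $m\ge2$. For every integer $k\ge2$, the worst-case regret exponent with $K$ updates is below $k/(2k-1)$ if and only if $K>n(m-1)(k-1)+\log_2k$. In particular, the exponent $2/3$ is optimal for every $K$ from $1$ to $n(m-1)+1$, and $\tilde{\mathcal O}(\sqrt T)$ regret takes order $\log T/\log\log T$ updates. The factor $n$ is caused by constraints with coefficients of both signs. For nonnegative coefficients, its worst-case replacement as $K\to\infty$ is exactly $1/(1-\ln2)\approx3.26$.

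## I. Introduction

Operators of power and transportation networks use prices to keep demand within physical limits. When the users' response to prices is unknown, it must be learned without violating those limits. The Safe Price Response (SPR) problem of Hutchinson, Turan and Alizadeh [1] models this task. Their algorithm explores an initial safe set, then prices within an estimated safe set, and has $\tilde{\mathcal O}(T^{2/3})$ regret.

The analysis in [1] controls the estimated safe set through the exploration data alone, and one update of that set is in fact enough for their rate. A faster rate requires further updates. These can be costly, since a new range of prices may need approval from a system operator. We therefore ask how far the rate can be improved with $K$ updates.

In a batched multi-armed bandit, $K$ updates give the exponent $1/(2-2^{-K})$, so the second update already beats $T^{2/3}$ [2], [3]. Safe pricing differs in two ways. First, an appliance that a user does not own must still be ruled out, in small steps, before the price that would activate it can be posted. Second, the network can prevent one user from starting this process until another has finished.

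Our contributions, for fixed $n$ and $m\ge2$ under the assumptions of Section II-A, are as follows:

- For every integer $k\ge2$, we find the exact number of updates needed for a regret exponent below $k/(2k-1)$. The exponent $2/3$ of [1] is optimal precisely when $1\le K\le n(m-1)+1$.
- We show that the optimal exponent is $\frac12+(1+o(1))\frac{n(m-1)}{4K}$ as $K\to\infty$, and that $\Theta(\log T/\log\log T)$ updates are necessary and sufficient for $\tilde{\mathcal O}(\sqrt T)$ regret.
- For nonnegative constraint coefficients, we show that the supremum of the exponent over $n$ is $\frac12+(1+o(1))\frac{m-1}{4(1-\ln2)K}$. This separates the model of [1] from its nonnegative predecessor [4].

*Related Work:* Safe linear bandits with star-convex action sets admit $\tilde{\mathcal O}(\sqrt T)$ regret when the safe set is updated freely [5], [6]. Our first algorithm borrows their idea of moving a target toward a safe point until it can be certified. Rare updates based on determinants go back to [7], and [8] uses them to obtain $\tilde{\mathcal O}(\sqrt T)$ regret in safe online convex optimization with $\mathcal O(\log T)$ updates. To our knowledge, these works give no lower bound on the number of updates.

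For pricing under cumulative inventory constraints, [9] finds the regret exponent for every switching budget, and $\Theta(\log\log T)$ switches suffice for $\tilde{\mathcal O}(\sqrt T)$ regret. The closest lower bound to ours is that of Ruan, Yang and Zhou [10]. They show that linear bandits with *adversarial contexts* need order $\log T/\log\log T$ policy switches in fixed dimension. Our geometric sequence of barriers is in the spirit of their construction. Here, however, the environment is static, and safety forces the coordinator to generate the hard sequence itself. Losalka and Scarlett [11] observed that a flat response just below a limit obstructs safe exploration, and our hard problems use such flat stretches.

*Organization:* Section II treats general constraints and Section III treats nonnegative constraints. Complete proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $a^+=\max(a,0)$ and $\|v\|_V=\sqrt{v^\top Vv}$. Vector inequalities are coordinatewise, and $\succeq$ is the semidefinite order. Throughout, $m\ge2$ and
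$$d=m-1,\qquad \alpha_k=\frac{k}{2k-1}=\frac12+\frac1{4k-2}.$$

## II. The SPR Problem with Limited Updates

### A. Problem Setup

In round $t\in[T]$, the coordinator posts prices $\gamma^t\in\mathbb R^n$. User $i$ has mean consumption $x_i^t=x_i(\gamma_i^t;\theta_i^*)$, where $x_i(\gamma_i;\theta_i)=h_i(\gamma_i)^\top\theta_i$. The coordinator observes $x_i^t+\mu_i^t$ for each $i$. The unknown parameter $\theta^*$ lies in $C^0=\prod_iC_i^0$, where, for known $S,\rho>0$,
$$C_i^0=\{\theta_i\in\mathbb R_+^m:\ \|\theta_i\|\le S,\ \mathbf 1^\top\theta_i\ge\rho\}.$$

The feasible consumptions form a known compact set $E=\{x\in\mathbb R_+^n:Ax\le c\}\subseteq[0,\xi]^n$. The prices feasible for $\theta$ are $\bar D(\theta)=\{\gamma:x(\gamma;\theta)\in E\}$. Given known increasing utilities $f_i$, let $x^*$ maximize $\sum_if_i(x_i)$ over $E$. The regret is
$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(x_i^*)-f_i(x_i^t)\big].$$

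**Assumption 1.** Given the past and $\gamma^t$, each $\mu_i^t$ has mean zero and is $\sigma$-subgaussian.

**Assumption 2.** Each coordinate of the known map $h_i:\mathbb R\to\mathbb R_+^m$ is continuous and non-increasing, with limit $\infty$ at $-\infty$ and limit $0$ at $+\infty$. Each $f_i$ is $M$-Lipschitz on feasible consumptions. The entries of $A$ have magnitude at most $\kappa$. Also, $\|h_i(\gamma_i)\|\le L$ whenever $\gamma$ is feasible for some $\theta\in C^0$.

**Assumption 3.** For some $\zeta,\lambda>0$, the initial safe set
$$D^0=\{\gamma:Ax(\gamma;\theta)\le c-\zeta\mathbf 1\ \text{ for all }\theta\in C^0\}$$
contains prices $\gamma^{(1)},\dots,\gamma^{(nm)}$ with $\frac1{nm}\sum_rh_i(\gamma_i^{(r)})h_i(\gamma_i^{(r)})^\top\succeq\lambda I$ for every $i$.

Assumption 3 follows from the linear independence condition in [1, Assumption 4]. The bound $\mathbf 1^\top\theta_i\ge\rho$ is imposed in [1] only for its second problem, but some such repair is needed for SPR too. Without it, $0\in C^0$ makes every price feasible for some parameter, and the bound $L$ contradicts the unboundedness of $h_i$.

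**Definition 1.** A *$K$-update policy* chooses stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_K\le\tau_{K+1}=T$. After round $\tau_j$ it approves a closed set $P^j\subseteq\mathbb R^n$, as a measurable function of its observations and internal randomness. In rounds $\tau_j<t\le\tau_{j+1}$ it chooses $\gamma^t\in P^j$, with no other limit on adaptivity. It is *$\delta$-safe* if, for every $\theta^*\in C^0$, all its approved sets lie in $\bar D(\theta^*)$ with probability at least $1-\delta$.

This class includes policies with $K+1$ batches of adaptively chosen lengths. It also includes policies that post at most $K$ distinct price vectors outside $D^0$. Our algorithms belong to both subclasses, so our thresholds hold for them as well.

A *problem* consists of all the data known to the coordinator. Call an exponent $a$ *achievable* if every problem with $n$ users and $m$ signatures has a constant $C$ with the following property. For all large $T$, some $K$-update policy approves only feasible prices and has $R_T\le CT^a$, with probability at least $1-1/T$, for every $\theta^*\in C^0$ and every admissible noise. Let $\alpha(n,m,K)$ be the infimum of the achievable exponents.

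### B. Proposed Algorithm

The algorithm explores for $T'$ rounds and then posts one price vector per update. Let $V_i^t=I+\sum_{r\le t}h_i(\gamma_i^r)h_i(\gamma_i^r)^\top$, and let $\hat\theta_i^t$ be the ridge estimator with regularization $1$.

**Theorem 1** ([7, Theorem 2], with a union bound over users). *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $i$ and $t$,*
$$\|\hat\theta_i^t-\theta_i^*\|_{V_i^t}\le\sigma\sqrt{\log\det V_i^t+2\log(nT)}+S.$$

All prices we post satisfy $\|h_i\|\le L$, so the right side is at most
$$\sqrt\beta:=\sigma\sqrt{m\log(1+L^2T)+2\log(nT)}+S.$$
At an update after round $t$, let $\tilde\theta_i$ be the projection of $\hat\theta_i^t$ onto the convex set $C_i^0$ in the $V_i^t$-norm, and put $\tilde x_i(\cdot)=x_i(\cdot;\tilde\theta_i)$. Projection does not increase the distance to $\theta_i^*$. Hence, on $\mathcal E$,
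$$|\tilde x_i(\gamma_i)-x_i(\gamma_i;\theta_i^*)|\le w_i(\gamma_i):=\sqrt\beta\,\|h_i(\gamma_i)\|_{(V_i^t)^{-1}}.\tag{1}$$

Set $\omega=\min(1,\zeta/(n\kappa))$ and $\bar w=L\sqrt{\beta/(\lambda T')}$. The algorithm aims at a point on the segment $y(s)=(1-s)x^*+s\,\tilde x(\gamma^{(1)})$.

**Lemma 1.** *Suppose $T'\le T$ and $\bar w\le\omega$. At each update there are $s\in[T'/T,1]$ and $\pi\in\mathbb R^n$ such that*
$$\tilde x(\pi)=y(s),\qquad\max_iw_i(\pi_i)\le\omega s,$$
*and the inequality is an equality if $s>T'/T$.*

**Algorithm 1 (SPR with $K$ updates).**

1. Approve $D^0$ and cycle through $\gamma^{(1)},\dots,\gamma^{(nm)}$ for $T'$ rounds.
2. For epochs $j=1,\dots,K$, while rounds remain, take $(s_j,\pi^j)$ from Lemma 1. Approve $\{\pi^j\}$ and post it for $N_j=\lceil T'/s_j\rceil$ rounds.
3. If rounds remain after epoch $K$, keep the last price.

The value of $T'$ is always rounded up to a multiple of $nm$.

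### C. Regret Analysis

**Theorem 2.** *Let Assumptions 1–3 hold, and consider any of the following choices:*

- *(a) $K=1$ and $T'=T^{2/3}\log T$;*
- *(b) fixed $K$ and real $k>1$ with $K>nd(k-1)+\log_2k$, and $T'=T^{\alpha_k}$;*
- *(c) $K=\lceil nd\log T/\log\log T\rceil$ and $T'=\sqrt T\log^3T$.*

*For all large $T$, with probability at least $1-1/T$, Algorithm 1 approves only feasible prices and has $R_T\le C(K+1)T'$. Neither $C$ nor the threshold on $T$ depends on $\theta^*$.*

The proof is in Appendix A. An epoch that ends early must either advance time substantially or enlarge the Gram matrix of some user. To obtain the exact count, we measure that growth by a Schur complement that removes the direction of $\theta_i^*$. The next theorem shows that both terms in the condition of part (b) are necessary.

**Theorem 3.** *For every $n\ge1$ and $m\ge2$, there is a problem satisfying Assumptions 1–3, with $f_i(x)=x$ and independent standard Gaussian noise, that has the following property. Let $T\ge1$ and $k\ge2$ be integers, and suppose*
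$$K\le nd(k-1)+\log_2k,\qquad\delta\le\frac1{16(K+1)^2}.$$
*Then there is $\theta^*\in C^0$ under which every $\delta$-safe $K$-update policy has $R_T>\frac16T^{\alpha_k}$ with probability at least $1/2$.*

*Proof sketch:* The full proof is in Appendix B. Each user's demand is flat, just below its limit, across $d$ consecutive price intervals. On each interval, a signature with true weight zero could become active. The first $\lfloor\log_2k\rfloor$ updates cannot reach the first flat stretch. Each interval then takes $k-1$ updates, because data from its initial part certify only a limited further step. Constraints between neighboring users force these $nd$ intervals to be crossed one at a time.

**Corollary 1.** *Fix $n\ge1$ and $m\ge2$.*

1. *For every integer $k\ge2$, $\alpha(n,m,K)<\alpha_k$ if and only if $K>nd(k-1)+\log_2k$.*
2. *For $K\ge1$, $\alpha(n,m,K)=2/3$ if and only if $K\le nd+1$.*
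3. *As $K\to\infty$, $\alpha(n,m,K)=\frac12+(1+o(1))\frac{nd}{4K}$.*
4. *Fix $a>0$. Guaranteeing safety and $R_T\le\sqrt T\log^aT$ with probability $1-1/T$ requires $K\ge(1-o(1))\frac{nd\log T}{4a\log\log T}$ in the worst case. Conversely, $\lceil nd\log T/\log\log T\rceil$ updates give regret $\mathcal O(\sqrt T\log^4T)$.*

*Proof.* If the strict inequality on $K$ in part 1 holds, it also holds for a slightly larger real $k$, and Theorem 2(b) applies. Otherwise Theorem 3 applies. Part 2 follows from the case $k=2$ and Theorem 2(a).

For part 3, let $k_*$ solve $K=nd(k_*-1)+\log_2k_*$. The two theorems give $\alpha_{\lceil k_*\rceil}\le\alpha(n,m,K)\le\alpha_{k_*}$, and $k_*\sim K/(nd)$.

For part 4, we may assume $1\le K\le\log T$. Theorem 3 with $k=1+\lceil K/(nd)\rceil$ gives $T^{1/(4k-2)}\le6\log^aT$, which rearranges to the claim. The converse is Theorem 2(c). ∎

## III. The SPR Problem with Nonnegative Constraints

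### A. Problem Setup

We now require every entry of $A$ to be nonnegative, as in [4]. This covers capacity limits but excludes limits on the imbalance between loads. Let $\alpha_+(n,m,K)$ be the optimal exponent for this class.

Users can now be moved toward their targets simultaneously, but they still share one regret budget. A user far from its target forces short epochs, and short epochs reveal little about users who are close to theirs. We quantify this remaining coupling.

### B. Proposed Algorithm

Fix a strictly positive $y\in E$ with $\|y-x^*\|_\infty\le1/T$. Such a point exists because $E$ is convex and, by Assumption 3, contains a strictly positive point.

**Algorithm 2.** Run Algorithm 1 with the following choice of $(s_j,\pi^j)$, starting from $\pi_i^0=\infty$.

1. Let $\gamma_i'$ be the smallest solution of $\tilde x_i(\gamma_i)+w_i(\gamma_i)=y_i$.
2. Set $\pi_i^j=\min(\gamma_i',\pi_i^{j-1})$ and record $w_i^j=w_i(\pi_i^j)$.
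3. Set $s_j=\max\{T'/T,\ \max_i\min_{l\le j}w_i^l\}$.

The solution in step 1 exists by continuity and the limits in Assumption 2.

### C. Regret Analysis

**Theorem 4.** *Let $m\ge2$ and $c_*=1/(1-\ln2)$.*

- *(a) If $k>1$ is real and $K>c_*d(k-1)+9\log_2k$, then $\alpha_+(n,m,K)\le\alpha_k$ for every $n$.*
- *(b) If $n>K\ge1$, then $\alpha_+(n,m,K)\ge\alpha_k$ for $k=K/(c_*d)+5\sqrt K$.*

*Consequently, for fixed $m$ and $K\to\infty$,*
$$\sup_n\alpha_+(n,m,K)=\frac12+(1+o(1))\frac{m-1}{4(1-\ln2)K}.$$

The proof is in Appendix C. By contrast, Corollary 1 gives $\sup_n\alpha(n,m,K)=2/3$ for every $K\ge1$.

## IV. Conclusion

We determined the number of safe-set updates needed to beat each of the exponents $2/3,3/5,4/7,\dots$ in the SPR problem. This number grows linearly with the number of users under general linear constraints. It is bounded independently of the number of users under nonnegative constraints.

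The results have limitations. Between consecutive thresholds, we generally only bracket the exponent. The upper bounds hold for large $T$, with constants that depend on the problem. The lower bounds are worst-case and use flat demand, and the margin $\zeta$ in Theorem 3 is of order $1/n$. We also do not treat the second problem of [1], in which the utilities are unknown.

## Appendix

### A. Proof of Theorem 2

Here $C$ denotes constants that depend only on the problem. In all three cases, for large $T$,
$$K\le\log T,\qquad\sqrt T\log^3T\le T'\le T,\qquad\bar w\le\omega.$$
After exploration, $V_i^t\succeq\lambda T'I$. Thus $w_i(\gamma_i)\le\bar w$ whenever $\gamma$ is feasible for some parameter in $C^0$.

*1) Proof of Lemma 1.* Let $s_{\min}=T'/T$. The function $\tilde x_i$ is continuous, non-increasing and takes every positive value. It therefore takes the value $y_i(s_{\min})$, since if that value is zero then $\tilde x_i(\gamma_i^{(1)})=0$. Choose a compact interval $I_i$ containing $\gamma_i^{(1)}$ and a price attaining $y_i(s_{\min})$. For $s\in[s_{\min},1]$, the set
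$$\Gamma_i(s)=\{\gamma_i\in I_i:\tilde x_i(\gamma_i)=y_i(s)\}$$
is then a nonempty compact interval.

Call $s$ admissible if every $\Gamma_i(s)$ contains a point with $w_i\le\omega s$. The admissible set is closed by compactness, and it contains $1$ because $\bar w\le\omega$. Let $s$ be its minimum. If $s=s_{\min}$, we are done.

Otherwise some user $i$ fails the condition along a sequence increasing to $s$. Passing to a convergent subsequence of prices gives a point of $\Gamma_i(s)$ with $w_i\ge\omega s$. This interval also contains a point with $w_i\le\omega s$, and hence one with equality. Choose that point for user $i$ and admissible points for the other users. ∎

*2) Safety and regret in each epoch.* We have $Ay(s_j)\le c-s_j\zeta\mathbf 1$. So $\pi^j$ is feasible for $\tilde\theta$, and $\|h_i(\pi_i^j)\|\le L$.

Work on $\mathcal E$ from now on. By (1), replacing $\tilde\theta$ with $\theta^*$ changes each constraint by at most $n\kappa\omega s_j\le\zeta s_j$. Hence $\pi^j$ is feasible. Moreover,
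$$|x_i(\pi_i^j;\theta_i^*)-x_i^*|\le Cs_j.\tag{2}$$
Since $s_jN_j\le2T'$, each epoch costs at most $CT'$, as does exploration. It remains to show that $K$ epochs reach the horizon.

*3) Growth of the Gram matrices.* Suppose they do not, so that $t_K<T$, where $t_j=T'+N_1+\dots+N_j$. Define
$$g=\frac{T'^2}{T\log^4T}>1,\qquad u_j=1+\log_g\frac T{t_j},\qquad H=d\log_g\frac{1+L^2T}{\lambda T'}.$$
Then $u_0\ge\dots\ge u_K\ge1$. Let $w_i^j=w_i(\pi_i^j)$ be the width computed at the start of epoch $j$, and put
$$Q_i^j=\theta_i^{*\top}V_i^{t_j}\theta_i^*,\qquad\Phi_i^j=\frac{\|\theta_i^*\|^2\det V_i^{t_j}}{Q_i^j}.$$

**Lemma 2.** *The sequence $\Phi_i^j$ is non-decreasing in $j$, and $\log_g(\Phi_i^K/\Phi_i^0)\le H$. Suppose that $1\le l\le j\le K$ and*
$$w_i^l\ge\omega s_j,\qquad N_ls_j^2\ge\frac{t_lT'^2}{(K+1)t_j^2}.\tag{3}$$
*Then, for large $T$, $\log_g(\Phi_i^l/\Phi_i^{l-1})\ge(2u_j-u_{l-1})^+$.*

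*Proof.* Use an orthonormal basis whose first vector is parallel to $\theta_i^*$. Then $\Phi_i^j$ is the determinant of the $d\times d$ Schur complement $W$ of the first diagonal entry of $V=V_i^{t_j}$. Since
$$v^\top Wv=\min_{a\in\mathbb R}\,(a,v)^\top V(a,v),$$
the matrix $W$ is monotone in $V$ and inherits the bounds $\lambda T'I\preceq V\preceq(1+L^2T)I$. This proves the first two claims.

Next, $Q_i^l=\|\theta_i^*\|^2+\sum_{t\le t_l}(x_i^t)^2$ and $Q_i^{l-1}\ge\lambda T'\rho^2/m$. By (2),
$$\Sigma:=\sum_{t\le t_l}(x_i^t-x_i^*)^2\le C(K+1)T'\le C(K+1)Q_i^{l-1}.$$
It follows that $t_{l-1}(x_i^*)^2\le2Q_i^{l-1}+2\Sigma\le C(K+1)Q_i^{l-1}$. Therefore
$$Q_i^l\le Q_i^{l-1}+2N_l(x_i^*)^2+2\Sigma\le C(K+1)\frac{t_l}{t_{l-1}}Q_i^{l-1}.$$
Epoch $l$ multiplies $\det V_i$ by $1+N_l(w_i^l)^2/\beta$. Using (3) and $C\beta(K+1)^2\le\log^4T$, we obtain
$$\frac{\Phi_i^l}{\Phi_i^{l-1}}\ge\frac{T'^2\,t_{l-1}}{C\beta(K+1)^2\,t_j^2}\ge\frac{gT\,t_{l-1}}{t_j^2}=g^{2u_j-u_{l-1}}.$$
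Monotonicity of $\Phi_i$ gives the positive part. ∎

*4) Complete regret bound.* Every epoch has $N_j<T$, so $s_j>T'/T$. By Lemma 1, some user has $w_i^j=\omega s_j$.

In case (a), this gives $\omega T'/T<\bar w$, which is false for large $T$.

In the other cases, $N_js_j^2\ge T'^2/N_j\ge T'^2/t_j$, so (3) holds for that user with $l=j$. Summing Lemma 2 over epochs and users gives
$$\sum_{j=1}^K(2u_j-u_{j-1})^+\le nH.$$
For $1\le u\le v$, we have
$$(2u-v)^++\log_2(v/u)\ge1.$$
This is clear if $r=v/u\ge2$. Otherwise $2u-v\ge2-r$ and $\log_2r\ge r-1$. Applying it to each pair $(u_j,u_{j-1})$ and summing yields
$$K\le nH+\log_2u_0.\tag{4}$$
In case (b), $H\to d(k-1)$ and $u_0\to k$. In case (c), the right side of (4) is $(\frac14+o(1))nd\log T/\log\log T$. In both cases (4) fails for large $T$. Hence the $K$ epochs reach the horizon. ∎

### B. Proof of Theorem 3

*1) A barrier lemma.* Let the noise be independent standard Gaussian. Fix $\theta\in C^0$ and $R>0$, and evaluate all regrets under $\theta$.

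**Lemma 3.** *Suppose that sets $B_0\subseteq\dots\subseteq B_K\subseteq\bar D(\theta)$ and finite sets $\Theta_0,\dots,\Theta_K\subseteq C^0$ satisfy the following.*

- *(i) Each price in $\bar D(\theta)\setminus B_j$ is infeasible for some $\theta'\in\Theta_j$.*
- *(ii) For $j\ge1$ and $\theta'\in\Theta_j$, every sequence of at most $T$ prices in $B_{j-1}$ with total regret at most $R$ has $\sum_t\|x(\gamma^t;\theta')-x(\gamma^t;\theta)\|^2\le1$.*
- *(iii) Each price in $B_K$ has regret greater than $R/T$.*

*Then every $\delta$-safe $K$-update policy satisfies $\mathbb P_\theta(R_T\le R)\le\delta+\sqrt{e\delta}\sum_j|\Theta_j|$.*

*Proof.* For $\theta'\in\Theta_j$, let $U$ be the sum in (ii) over the rounds $t\le\tau_j$. Define the event
$$\mathcal A_{j,\theta'}=\{U\le1,\ P^j\not\subseteq\bar D(\theta')\},$$
which is determined at time $\tau_j$. Safety gives $\mathbb P_{\theta'}(\mathcal A_{j,\theta'})\le\delta$.

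The likelihood ratio of $\theta'$ to $\theta$ at time $\tau_j$ is $Z=e^{X-U/2}$, where
$$X=\sum_{t\le\tau_j}\big(x(\gamma^t;\theta')-x(\gamma^t;\theta)\big)^\top\mu^t.$$
Optional stopping gives $\mathbb E_\theta e^{-X-U/2}=1$, so $\mathbb E_\theta[Z^{-1}\mathbf 1_{\{U\le1\}}]\le e$. By Cauchy–Schwarz, for $\mathcal A=\mathcal A_{j,\theta'}$,
$$\mathbb P_\theta(\mathcal A)^2\le\mathbb E_\theta[Z\mathbf 1_{\mathcal A}]\;\mathbb E_\theta[Z^{-1}\mathbf 1_{\mathcal A}]\le e\delta.$$

Now suppose that all approved sets lie in $\bar D(\theta)$ and that $R_T\le R$. By (iii), there is a first $j$ with $P^j\not\subseteq B_j$. The prices posted up to $\tau_j$, if any, lie in $B_{j-1}$. Their total regret is at most $R$, because feasible prices have nonnegative regret. By (i) and (ii), some $\mathcal A_{j,\theta'}$ occurs. A union bound finishes the proof. ∎

*2) The hard problem.* Write $z=-\gamma$ and $\psi(z)=\min(1,z^+)$. Set $\eta=1/(4n)$ and $b=\eta/(4m)$. All users have the same signatures, indexed by $0,\dots,d$:
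$$h^{(0)}=\psi(z)+(z-m)^+,$$
$$h^{(l)}=b\,\psi(z+l)+\psi(z-l)+(z-m)^+,\qquad l\in[d].$$
Take $S=2$, $\rho=1/2$ and $f_i(x)=x$. The constraints are $x_i\le1$ for all $i$, together with
$$1-x_{i+1}\ge(1-\eta)(1-x_i),\qquad i<n.\tag{5}$$

Assumption 2 holds with $M=\kappa=1$ and $L=4\sqrt m$, because $x_i\le1$ forces $(z_i-m)^+\le1/\rho$. For Assumption 3, give all users a common value $z\in\{1-d,\dots,0,b\}$. The resulting $m$ signature vectors are triangular, hence independent, and have entries at most $b$. They give $x_i\le2\sqrt m\,b\le\eta/2$ for every parameter in $C^0$. These prices therefore lie in $D^0$ with $\zeta=\eta/2$, and we repeat each $n$ times.

The optimum is $x^*=\mathbf 1$. The regret of a feasible price is thus the sum of the nonnegative *shortfalls* $1-x_i$.

We use base parameters $\theta_i=(1-\epsilon_i)e_0$ with $0<\epsilon_i\le1/3$, where $e_0,\dots,e_d$ is the standard basis. The shortfall of user $i$ is then non-increasing in $z_i$ and equals $\epsilon_i$ on $[1,m]$.

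**Lemma 4.** *Let $l\in[d]$, $\phi\in[0,1]$ and $\phi'\in(0,1]$, and suppose $\Delta:=2\epsilon_i/\phi'\le1$. Obtain $\theta'$ from $\theta$ by adding $\Delta(e_l-be_0)$ to $\theta_i$. Then $\theta'\in C^0$, and every price with $z_i\ge l+\phi'$ is infeasible for $\theta'$. Moreover, any sequence of at most $N$ prices in $\bar D(\theta)\cap\{z_i\le l+\phi\}$ with total regret at most $R$ satisfies*
$$\sum_t\|x(\gamma^t;\theta')-x(\gamma^t;\theta)\|^2\le\Delta^2(R+N\phi^2).$$

*Proof.* The two nonzero entries of $\theta_i'$ are $1-\epsilon_i-b\Delta\in[1/2,1]$ and $\Delta\le1$, so $\theta'\in C^0$.

For $z_i\le1$, the change in consumption is $\Delta b(\psi(z_i+l)-\psi(z_i))$, which lies in $[0,\Delta(1-\psi(z_i))]$. The shortfall is at least $1-\psi(z_i)$. These rounds therefore contribute at most $\Delta^2R$.

For $z_i\in[1,m]$, the change is $\Delta\psi(z_i-l)$. Each remaining round therefore contributes at most $\Delta^2\phi^2$.

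At $z_i=l+\phi'$, consumption under $\theta'$ is $1+\epsilon_i>1$, and it is non-decreasing in $z_i$. ∎

*3) Choice of parameters.* Put
$$G=T^{1/(2k-1)},\qquad R=\tfrac16G^k,\qquad\epsilon=R/T=\tfrac16G^{1-k},\tag{6}$$
and let $\epsilon_i=\epsilon\,(2-\frac{i-1}n)\in(\epsilon,2\epsilon]$. Then $(1-\eta)\epsilon_i>\epsilon_{i+1}$. By (5), every price in $\bar D(\theta)$ satisfies
$$z_i\le m\ \Longrightarrow\ z_{i+1}<1.\tag{7}$$
All barriers below are understood to be intersected with $\bar D(\theta)$.

*4) Barriers before the first flat stretch.* Let $q=\lfloor\log_2k\rfloor$. For $0\le j\le q$, define
$$r_j=\tfrac12G^{k2^{-j}-k},\qquad B_j=\{1-x_1(\gamma_1;\theta_1)\ge r_j\}.$$
The single alternative in $\Theta_j$ multiplies $\theta_1$ by $1+2r_j\le2$. Condition (i) holds because $(1+2r_j)(1-r_j)\ge1$.

A sequence as in (ii) has at most $R/r_{j-1}$ terms, and each contributes at most $4r_j^2$. Its sum is at most $4r_j^2R/r_{j-1}=1/3$.

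Finally, $r_q\ge3\epsilon>\epsilon_1$, so $B_q\subseteq\{z_1<1\}$.

*5) Barriers on the flat stretches.* Let $\phi_a=G^{(a+1-k)/2}$ for $0\le a\le k-1$, so that $\phi_{k-1}=1$. Continue the sequence with the sets
$$\{z_i\le l+\phi_a\},\qquad(i,l,a)\in[n]\times[d]\times[k-1],$$
in lexicographic order. The predecessor of the set $(i,l,a)$ is contained in $\{z_i\le l+\phi_{a-1}\}$. When the user index changes, this follows from (7). In particular, the sequence is nested.

For the set $(i,l,a)$, use the alternative of Lemma 4 with $\phi=\phi_{a-1}$, $\phi'=\phi_a$ and $N=T$. The lemma applies because $\Delta\le4\epsilon/\phi_1=\frac23G^{-k/2}\le1$, and it gives (i). Since $T\phi_{a-1}^2\ge G^k\ge R$,
$$\Delta^2(R+T\phi_{a-1}^2)\le\frac{32\epsilon^2T}{G}=\frac89,$$
which gives (ii).

*6) Complete lower bound.* The last barrier is $\{z_n\le m\}$, and its index is $q+nd(k-1)\ge K$. Every price in it has regret at least $\epsilon_n>R/T$, so (iii) holds for $B_K$. Lemma 3 yields
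$$\mathbb P_\theta(R_T\le R)\le\delta+(K+1)\sqrt{e\delta}\le\tfrac1{16}+\tfrac{\sqrt e}4<\tfrac12.\qquad∎$$

### C. Proof of Theorem 4

*1) A counting lemma.*

**Lemma 5.** *Suppose $u_0\ge\dots\ge u_K\ge1$ and $\sum_{l=1}^j(2u_j-u_{l-1})^+\le H$ for all $j\in[K]$. Then $K\le c_*H+9\log_2u_0$.*

*Proof.* Define $F(v)=0$ for $v<1$ and $F(v)=v$ on $[1,2]$. Extend it continuously by solving
$$vF'(v)=F(v)-F(v/2),\qquad v>2,$$
on successive dyadic intervals. The right side equals $1$ at $v=2$. It cannot have a first zero, since $F$ would be strictly increasing from $1$ up to that point. So $F$ is non-decreasing and is the distribution function of a measure $\nu$ on $[1,\infty)$.

For $v\ge1$, integration by parts gives
$$\int_{[1,v]}(2u-v)^+\,d\nu(u)=vF(v)-2\int_{v/2}^vF(u)\,du=1.\tag{8}$$
The last equality is direct on $[1,2]$, and the middle expression has derivative zero for $v>2$.

Integrate (8) against $v^{-2}dv$ on $[1,\infty)$. Since $\int_u^{2u}(2u-v)v^{-2}dv=1-\ln2$, the total mass of $\nu$ is $c_*$.

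Equation (8) also gives $\nu([3v/4,v])\le2/v$, and this bound is trivial for $0<v<1$. Three such intervals cover $(v/2,v]$, so $\nu((v/2,v])\le9/v$.

Now fix $u\ge1$. Applying the hypothesis to the last $j\ge1$ with $u_j\ge u$, if there is one, gives
$$\sum_{l=1}^K\mathbf 1_{\{u\le u_l\}}(2u-u_{l-1})^+\le H.$$
Integrate this against $\nu$. The right side becomes $c_*H$. With $r=u_{l-1}/u_l$, equation (8) shows that the $l$th integral is at least
$$1-(u_{l-1}-u_l)\,\nu((u_l/2,u_l])\ge1-9(r-1).$$
That integral is also nonnegative, so it is at least $1-9\log_2r$ for every $r\ge1$. Summing over $l$ proves the lemma. ∎

*2) Proof of part (a).* Run Algorithm 2 with $T'=T^{\alpha_k}$. Since $A\ge0$, every vector between $0$ and $y$ lies in $E$. Each $\gamma'$ is therefore feasible for the current $\tilde\theta$. It follows that $\|h_i(\pi_i^j)\|\le L$ and $w_i^j\le\bar w\le1$, so $s_j\le1$.

Work on $\mathcal E$. Each $\pi_i^j$ equals a current or earlier $\gamma_i'$, so its true consumption is at most $y_i$ by (1). This proves safety.

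Since $\gamma_i'$ is the smallest solution in step 1, we have $\tilde x_i(\pi_i^j)+w_i^j\ge y_i$. The true consumption is thus at least $y_i-2w_i^j$. Prices never increase from one epoch to the next, so it is in fact at least $y_i-2\min_{l\le j}w_i^l\ge y_i-2s_j$. Hence (2) holds, and both the regret bound per epoch and Lemma 2 carry over unchanged.

Suppose $t_K<T$, and fix $j\in[K]$. Since $s_j>T'/T$, some user has $w_i^l\ge s_j$ for all $l\le j$. The epoch lengths are non-decreasing and at least $T'$, so $N_l\ge t_l/(K+1)$. Also $s_j\ge T'/t_j$. Thus (3) holds for this user and every $l\le j$, and Lemma 2 gives
$$\sum_{l=1}^j(2u_j-u_{l-1})^+\le H.$$
By Lemma 5, $K\le c_*H+9\log_2u_0$. The right side tends to $c_*d(k-1)+9\log_2k<K$, a contradiction for large $T$. So the epochs reach the horizon and $R_T\le C(K+1)T'$. ∎

*3) Proof of part (b).* Use the problem of Appendix B without the constraints (5). Assumptions 1–3 and Lemma 4 remain valid. Define $G$ and $R$ by (6), with the real number $k$ from the statement.

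Label $K+1$ of the users $0,\dots,K$, and give any others the parameter $e_0$. Put $j_0=\lceil\sqrt K\rceil$ and
$$u_i=\frac{K+j_0}{i+j_0}\in[1,2\sqrt K],\qquad\epsilon_i=\tfrac13G^{u_i-k},\qquad W_i=k-2u_i.$$
Take $\theta_i=(1-\epsilon_i)e_0$. For $0\le j\le i$, let
$$p_i^j=\sum_{r=0}^{j-1}(2u_i-u_r)^+.$$
With $i'=i+j_0$, comparing a left Riemann sum with the integral of a non-decreasing function gives
$$p_i^j\le(K+j_0)\int_{i'/2}^{i'}\Big(\frac2{i'}-\frac1v\Big)dv=\frac{K+j_0}{c_*}<\frac K{c_*}+\sqrt K\le dW_i.$$
We can therefore define
$$l_i^j=1+\lfloor p_i^j/W_i\rfloor\in[d],\qquad\phi_i^j=G^{(p_i^j-l_i^jW_i)/2}\in[G^{-W_i/2},1],$$
$$B_j=\bar D(\theta)\cap\{z_i\le l_i^j+\phi_i^j\ \text{ for all }j\le i\le K\}.$$
These sets are nested, because $l_i^j+\phi_i^j$ is non-decreasing in $j$. Every price in $B_j$ has $z_j\le m$, and hence regret at least $\epsilon_j$. Since $\epsilon_K=2R/T$, condition (iii) holds.

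Let $\Theta_j$ contain, for each $j\le i\le K$, the alternative of Lemma 4 with $l=l_i^j$ and $\phi'=\phi_i^j$. Here $\Delta\le2\epsilon_iG^{W_i/2}=\frac23G^{-k/2}$. So the lemma applies, condition (i) holds, and $\Delta^2R\le2/27$.

For (ii), take $N=R/\epsilon_{j-1}$. If $l_i^j>l_i^{j-1}$, we may take $\phi=0$. Otherwise take $\phi=\phi_i^{j-1}$, which gives
$$\Delta^2N\phi^2=\tfrac29\,G^{\,2u_i-u_{j-1}-(2u_i-u_{j-1})^+}\le\tfrac29.$$
In both cases $\Delta^2(R+N\phi^2)\le1$.

Lemma 3 with $\delta=1/T$ now gives
$$\mathbb P_\theta\big(R_T\le\tfrac16T^{\alpha_k}\big)\le\frac1T+(K+1)^2\sqrt{\frac eT}\longrightarrow0.$$
Hence $\alpha_+(n,m,K)\ge\alpha_k$.

Both parts apply with $k=(1+o(1))K/(c_*d)$ as $K\to\infty$. Substituting into $\alpha_k=\frac12+\frac1{4k-2}$ gives the last claim of the theorem. ∎
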